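# Optimal Rates for Jointly Fitted Bézier Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier distribution of degree $n$ has $2n-2$ free coordinates, but the fast fitting methods available for it freeze half of them. This paper determines what the other half is worth. We prove that a plane curve analytic on the Bernstein ellipse of parameter $\rho$ lies within $\mathcal O(\rho^{-2n})$ of a Bézier curve of degree $n$, where Bernstein's classical theorem gives $\mathcal O(\rho^{-n})$. For every positive analytic density, optimizing both coordinates therefore at least squares the convergence factor obtained with equally spaced $x$-coordinates, with or without ordered control points. For almost every member of a natural random family the exponent $2n$ is exact, while freezing the $x$-coordinates at quantiles cannot beat $\rho^{-n}$. The gain is larger for densities with corners, jumps, or endpoint singularities. On a class containing the standard input distributions and their mixtures, joint optimization attains the error $e^{-cn/\log n}$, or $e^{-cn/\log^2 n}$ with ordered control points. Both orders are optimal, while frozen coordinates may converge only algebraically.

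## 1. Introduction

Simulation modelers have long sought bounded families of distributions that follow an arbitrary shape with few parameters (Kuhl et al. 2010). The Bézier distribution of Wagner and Wilson (1993) does so by drawing the cumulative distribution function (cdf) as a polynomial curve $(x(t),z(t))$. Its distinguishing feature is that the abscissa $x(t)$ is also chosen by the modeler. With equally spaced $x$-coordinates one has $x(t)=t$, and the family reduces to ordinary polynomial cdfs.

Leiva et al. (2026) made these distributions fast to fit by means of two restrictions. They require the control points to be ordered, and they freeze the $x$-coordinates at quantiles of the data, after which the fitting problems are convex. They justify the first restriction by an $\mathcal O(1/n)$ bound for targets that are themselves Bézier distributions. The second restriction has no guarantee. In their experiments, a nonlinear solver that moves both coordinates reaches smaller errors at much greater cost, and they propose joint optimization as a direction for future work. This leaves open the question on which the case for the family rests: how much accuracy do free $x$-coordinates buy?

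Geometric design has studied a local version of this question. Following de Boor et al. (1987), Rababah (1995) and Höllig and Koch (1996) conjectured that plane curves of degree $n$ approximate a generic arc of length $h$ with error $\mathcal O(h^{2n})$. Jaklič et al. (2007) treated $n\le5$, Brysiewicz (2021) treated squarefree $n$, and Kozak (2022) obtained interpolants of every degree for data that are convex in a discrete sense. These orders refer to a fixed degree and a shrinking arc. A Bézier distribution is a single curve over the whole support, so it calls for a fixed arc and a growing degree. In that regime, we know of a doubled order only for special curves such as conics (Floater 1997). The closest general analogue is for rational functions, where the exponent of Walsh's bound doubles along a subsequence of degrees (Prokhorov 1993). For piecewise analytic functions, the theory of parametric approximation begun by Sendov gives root-exponential bounds (Szabados 1972, Popov and Iliev 1977).

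In this paper we answer the question in the global regime. Our main result doubles the exponent in the theorem of Bernstein (1912), for every analytic plane curve and all large degrees. The proof adds a small, rapid oscillation to the parameter and then removes all but a bounded number of the Chebyshev coefficients of index between $n$ and $2n$ by a contraction. We deduce that joint optimization at least squares the convergence factor of every distribution with a positive analytic density, even when the control points must be ordered. We also prove that the square is optimal and that the quantile rule misses it. Finally, for distributions with singularities, we obtain nearly exponential convergence and determine its exact order.

The remaining sections are arranged as follows. Section 2 defines the errors to be compared. Section 3 treats analytic distributions, and Section 4 treats distributions with singularities. Section 5 concludes. The proofs are in Appendix A.

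## 2. Bézier distribution and approximation error

After an affine change of variable, all distributions are supported in $[0,1]$. Control points $(x_i,z_i)$, $i=0,\dots,n$, with $x_0=z_0=0$ and $x_n=z_n=1$, define the curve
$$
x(t)=\sum_{i=0}^n B_{n,i}(t)\,x_i,\qquad z(t)=\sum_{i=0}^n B_{n,i}(t)\,z_i,\qquad B_{n,i}(t)=\binom ni t^i(1-t)^{n-i}.
$$
We call the coefficients of a polynomial in this basis its *Bernstein coefficients in degree $n$*. Those of $x'$ in degree $n-1$ are $n(x_{i+1}-x_i)$.

As in Leiva et al. (2026), $\mathcal S_n$ is the set of such curves with $x'>0$ on $(0,1)$ and $z'\ge0$ on $[0,1]$. The subset $\mathcal C_n$ consists of those with $x_i\le x_{i+1}$ and $z_i\le z_{i+1}$ for all $i$. A curve in $\mathcal S_n$ is the graph of the cdf $z\circ x^{-1}$, whose Kolmogorov distance to a continuous cdf $F$ is
$$
\max_{t\in[0,1]}\,\bigl|F(x(t))-z(t)\bigr|. \tag{1}
$$
The square of (1) bounds the mean squared error against $F$ at any set of points.

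For $\mathcal K\in\{\mathcal S,\mathcal C\}$, we consider the infimum of (1) over $\mathcal K_n$ in three settings:

- $e^{\rm joint}(F;\mathcal K_n)$, where both coordinates are free;
- $e^{\rm eq}(F;\mathcal K_n)$, where $x_i=i/n$;
- $e^{\rm qu}(F;\mathcal K_n)$, where $x_i=F^{-1}(i/n)$ and $F$ is strictly increasing.

The last is the large-sample limit of the rule of Leiva et al. (2026). The corresponding *convergence factors* are
$$
R^{\bullet}(F;\mathcal K)=\limsup_{n\to\infty}\,e^{\bullet}(F;\mathcal K_n)^{1/n}.
$$

We will use the substitution
$$
t=\tfrac14\,(2+s+s^{-1}),\qquad T_k(t)=\tfrac12\,(s^k+s^{-k}), \tag{2}
$$
where $T_k$ is the Chebyshev polynomial of $[0,1]$. For $\rho>1$, the closed *Bernstein ellipse* $E_\rho$ is the image of $1\le|s|\le\rho$ under (2). Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

## 3. Analytic distributions

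If a curve $\gamma$ is analytic near $E_\rho$, truncating its Chebyshev series at degree $n$ gives the error $\mathcal O(\rho^{-n})$. By Bernstein's converse theorem, a faster geometric rate is impossible for this parametrization unless $\gamma$ extends to a larger ellipse. Theorem 1 shows that a small change of parameter, depending on $n$, doubles the exponent.

**Theorem 1.** *Let $\gamma:[0,1]\to\mathbb R^2$ extend analytically to a neighborhood of $E_\rho$, and suppose that its image is not contained in a line. For every $\varepsilon>0$ there is a constant $C$ with the following property. For all large $n$, there are an increasing polynomial bijection $\varphi$ of $[0,1]$ and a Bézier curve $\mathbf P$ of degree $n$, with the same endpoints as $\gamma$, such that*
$$
\max_{t\in[0,1]}\bigl|\mathbf P(t)-\gamma(\varphi(t))\bigr|\le C\rho^{-2n},
\qquad
\max_{t\in E_\rho}\bigl|\mathbf P(t)-\gamma(t)\bigr|\le\varepsilon. \tag{3}
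$$

*Proof.* See Appendix A.

No convexity or genericity is assumed. In particular, the curve may have inflection points, as the cdf of a multimodal density does. The second bound in (3) will preserve monotonicity.

### 3.1. A fixed-point scheme

A small change of parameter moves $\gamma$ only along $\gamma'$ to first order, so by itself it controls one combination of the two coordinates. We gain control of a second one by first adding an oscillation of degree close to $n$. Its product with a slower perturbation moves the curve along $\gamma''$, at frequencies between $n$ and $2n$. This use of the quadratic effect of a fast oscillation is in the spirit of Nash (1954).

Through (2), a function of $t$ becomes a Laurent series in $s$ that is invariant under $s\mapsto1/s$. We work with general real Laurent series and the norm
$$
\Bigl\|\sum_{k\in\mathbb Z}h_ks^k\Bigr\|=\sum_{k\in\mathbb Z}|h_k|\,\rho^k .
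$$
For vectors and matrices, we add the norms of the entries. We call the exponents *frequencies*, and $\Pi_A$ denotes the operator that keeps the frequencies in $A$.

Let $W$ be the matrix with columns $\gamma'$ and $\gamma''$, where primes denote derivatives in $t$. Since $\gamma$ does not lie in a line, $\det W$ has isolated zeros. Increasing $\rho$ slightly only strengthens Theorem 1. We may therefore fix $\theta\in(1/\rho,1)$ such that $\gamma$ is analytic near $E_{\rho/\theta}$ and $\det W\ne0$ for $\theta\rho\le|s|\le\rho/\theta$.

Given a small $\delta>0$, let $K$ be the least integer with $\theta^K\le\delta^3$. For $n>8K$, set
$$
m=n-2K,\quad N=2n-6K,\quad \sigma=(s/\rho)^m,\quad I=(n,N],\quad J=(n-K,N+K].
$$
The unknown is a pair $\mathbf r$ of real Laurent polynomials with frequencies in $I$. Let $(a,b)^\top=W^{-1}\mathbf r$, so that $\mathbf r=a\gamma'+b\gamma''$, and define
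$$
u=\delta\sigma+\Pi_Ja+\delta^{-1}\sigma^{-1}\Pi_Jb,
\qquad
p_{\mathbf r}=u(s)+u(1/s)-A(t). \tag{4}
$$
Here $A$ is the affine function that makes $p_{\mathbf r}$ vanish at $t=0$ and $t=1$. Thus $p_{\mathbf r}$ is a real polynomial in $t$. We seek a zero of
$$
\Phi(\mathbf r)=\Pi_I\,\gamma(t+p_{\mathbf r}).
$$

**Lemma 1.** *If $\delta$ is small enough, depending only on $\gamma$, $\rho$, and $\theta$, then for every $n>8K$ the map $\mathbf r\mapsto\mathbf r-\Phi(\mathbf r)$ sends the ball $\|\mathbf r\|\le\delta^{5/2}$ into itself and is $\frac12$-Lipschitz there. On this ball, $\|p_{\mathbf r}\|\le2\delta$.*

*Proof.* See Appendix A.

At the fixed point, the reparametrized curve has no Chebyshev coefficients of index $n+1,\dots,2n-6K$, and $K$ does not depend on $n$. Algorithm 1 states the resulting construction.

> **Algorithm 1: Fixed-point reparametrization**
>
> **Parameters:** amplitude $\delta$; degree $n$. **Input:** curve $\gamma$.
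>
> 1. Set $\mathbf r\leftarrow0$.
> 2. Repeat $\lceil n\log_2\rho\rceil$ times: $\mathbf r\leftarrow\mathbf r-\Phi(\mathbf r)$.
> 3. Set $\varphi\leftarrow t+p_{\mathbf r}$, and truncate the Chebyshev series of $\gamma\circ\varphi$ at degree $n$.
> 4. Add the affine function that restores the endpoints, and **return** the resulting curve $\mathbf P$.

### 3.2. Ordered control points

To obtain a member of $\mathcal C_n$, we need $\mathbf P'$ to have nonnegative Bernstein coefficients. This constraint can slow down polynomial approximation (Lorentz 1963, Holtz et al. 2011). In the analytic case, its effect is governed by
$$
\psi(a)=\tfrac12\bigl[(1+a)\log(1+a)+(1-a)\log(1-a)\bigr].
$$
The ratio $\psi(a)/a$ increases strictly from $0$ to $\log2$ on $(0,1]$. Let $\alpha(\rho)$ be the largest $a\in(0,1]$ with $\psi(a)\le a\log\rho$. In particular, $\alpha(\rho)=1$ for $\rho\ge2$.

**Lemma 2.** *Let $a\in(0,1]$ and $r>1$ satisfy $\psi(a)<a\log r$. Let $g$ be analytic near $E_r$ and positive on $[0,1]$. There is $\varepsilon>0$ such that, for all large $n$, every real polynomial $h$ with $\deg h\le an$ and $\max_{E_r}|h-g|\le\varepsilon$ has positive Bernstein coefficients in degree $n$.*

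*Proof.* See Appendix A.

Theorem 2 shows that the doubling survives the ordering constraint. Its first equality is Bernstein's theorem.

**Theorem 2.** *Let $F$ have a positive analytic density on $[0,1]$ that is not entire, and let $E_\rho$ be the largest ellipse inside which $F$ is analytic. Then $R^{\rm eq}(F;\mathcal S)=\rho^{-1}$, $R^{\rm eq}(F;\mathcal C)=\rho^{-\alpha(\rho)}$, and*
$$
R^{\rm joint}(F;\mathcal K)\le R^{\rm eq}(F;\mathcal K)^2\qquad\text{for both }\mathcal K=\mathcal S\text{ and }\mathcal K=\mathcal C. \tag{5}
$$
*More generally, suppose that $\gamma=(X,F\circ X)$ parametrizes the graph of $F$, with $X'>0$ on $[0,1]$, and that $\gamma$ is analytic inside $E_{\bar\rho}$. Then $R^{\rm joint}(F;\mathcal S)\le\bar\rho^{\,-2}$ and $R^{\rm joint}(F;\mathcal C)\le\bar\rho^{\,-2\alpha(\bar\rho)}$.*

*Proof.* See Appendix A.

A fixed change of variable can enlarge the ellipse of analyticity, an idea used in quadrature by Hale and Trefethen (2008). The last statement shows that the squaring comes on top of any such gain.

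**Example 1.** Consider the truncated Cauchy density proportional to $1/(1+(2v-1)^2)$. Its poles give $\rho=1+\sqrt2$, so equally spaced $x$-coordinates have convergence factor $\sqrt2-1\approx0.414$. By (5), joint optimization over $\mathcal C_n$ has factor at most $0.172$. The quantile function $\frac12+\frac12\tan(\pi(2t-1)/4)$ is analytic inside $E_{2+\sqrt3}$, and taking it as $X$ lowers the bound to $0.072$.

### 3.3. Optimality and the quantile rule

Two questions remain: whether joint optimization can do better than squaring, and whether the quantile rule already captures the gain. In general the answer to both is no.

Let $F_0$ be any cdf that is analytic inside $E_\rho$ and has a positive density on $[0,1]$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$, and define
$$
F(v)=F_0(v)+c_0\,v(1-v)\sum_{k\ge0}\xi_k\,\rho^{-k}\,T_k(v). \tag{6}
$$
Here $c_0>0$ is any constant small enough that $F'\ge\frac12\min F_0'$ for all values of the $\xi_k$.

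**Theorem 3.** *With probability one, the cdf (6) satisfies*
$$
\lim_{n\to\infty}e^{\rm joint}(F;\mathcal S_n)^{1/n}=\rho^{-2},
\qquad
\liminf_{n\to\infty}e^{\rm qu}(F;\mathcal S_n)^{1/n}\ge\rho^{-1}.
$$
*If $\rho\ge2$, the same statements hold with $\mathcal C_n$ in place of $\mathcal S_n$.*

*Proof.* See Appendix A.

For these distributions, the quantile rule needs asymptotically at least twice as many control points as joint optimization to reach the same accuracy.

## 4. Distributions with singularities

Most textbook densities are not analytic on their closed support. The next definition allows corners, jumps, and the usual kinds of endpoint behavior.

**Definition 1.** A function $f$ on $(a,b)$ is *regular* if it is positive and analytic there and each of the two functions
$$
g(u)=\log\bigl(e^{-u}f(a+e^{-u})\bigr),\qquad g(u)=\log\bigl(e^{-u}f(b-e^{-u})\bigr)
$$
has the following property for some $q\ge1$, which may depend on the endpoint. It extends analytically to a sector $\{|u|>u_0,\ |\arg u|<\beta\}$, satisfies $|g(u)|\le C|u|^q$ there, and satisfies $g(u)\le-cu^q$ for real $u>u_0$. A density is *piecewise regular* if it is a finite sum of regular functions on subintervals of $[0,1]$, each extended by zero.

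The endpoint condition holds with $q=1$ when, at distance $v$ from the endpoint, $f$ equals $v^{b_0-1}G(v^{b_1},\dots,v^{b_k})$, with all $b_i>0$ and $G$ analytic and positive at the origin. It holds with $q=2$ for the Johnson $S_B$ density and for the lognormal density at zero. The class is closed under finite mixtures and truncation. After truncation to a bounded interval, it contains all eleven synthetic families tested by Leiva et al. (2026).

**Theorem 4.** *If $F$ has a piecewise regular density, there is $c>0$ such that, for all large $n$,*
$$
e^{\rm joint}(F;\mathcal S_n)\le e^{-cn/\log n},\qquad e^{\rm joint}(F;\mathcal C_n)\le e^{-cn/\log^2n}.
$$

*Proof.* See Appendix A.

By comparison, rational functions of degree $n$ approximate a corner with only root-exponential accuracy (Newman 1964). Our proof slows the curve at each singularity with a double-exponential substitution. That substitution, and the rate $e^{-cn/\log n}$ associated with it, come from numerical integration (Takahasi and Mori 1974, Sugihara 1997). Here the substitution must itself be replaced by a monotone polynomial, with ordered coefficients in the case of $\mathcal C_n$.

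The logarithms in Theorem 4 cannot be removed, even for an elementary distribution.

**Example 2.** Mix, with equal weights, a uniform variable on $[0,\frac12]$ and the time needed to cover a unit distance at a speed that is uniform on $[1,2]$. The density is piecewise regular, and the cdf is
$$
F_*(v)=v\quad\text{for }v\le\tfrac12,\qquad F_*(v)=\tfrac32-\tfrac1{2v}\quad\text{for }v\ge\tfrac12 .
$$

**Theorem 5.** *For all large $n$,*
$$
e^{\rm joint}(F_*;\mathcal S_n)\ge e^{-Cn/\log n},\qquad e^{\rm joint}(F_*;\mathcal C_n)\ge e^{-Cn/\log^2n},
$$
*while $e^{\rm eq}(F_*;\mathcal S_n)\ge cn^{-2}$ and $e^{\rm qu}(F_*;\mathcal S_n)\ge cn^{-2}$.*

*Proof.* See Appendix A.

Let $L=\log(1/\varepsilon)$. The degree needed to approximate $F_*$ within $\varepsilon$ is thus $\Theta(L\log L)$ over $\mathcal S_n$ and $\Theta(L\log^2L)$ over $\mathcal C_n$. With either rule for freezing the $x$-coordinates, it is at least $ce^{L/2}$.

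## 5. Concluding remarks

We have measured the value of the $x$-coordinates of a Bézier distribution. For analytic targets, freeing them at least doubles the exponent of convergence, and no larger factor holds in general. For singular targets, it can turn algebraic convergence into nearly exponential convergence. The two restrictions behind current fitting methods therefore have very different costs. In Example 2, ordering the control points multiplies the required degree by a factor of order $\log\log(1/\varepsilon)$, whereas freezing their $x$-coordinates increases it almost exponentially.

These results concern the population cdf and large degrees, and we have not tried to optimize the constants. Algorithm 1 requires the target in analytic form. It does not locate the global optimum of the nonconvex fitting problem for a sample. A natural next step is an estimator that attains these rates from data at a cost close to that of the convex methods. It would also be useful to know the exact value of $R^{\rm joint}$ for individual distributions, and whether (5) is sharp for $\mathcal C_n$ when $\rho<2$.

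## Appendix A. Proofs

*Proof of Lemma 1.* Implied constants depend only on $\gamma$, $\rho$, and $\theta$. The norm is submultiplicative, the operators $\Pi_A$ do not increase it, and multiplication by $\sigma^{\pm1}$ preserves it. If $h$ is a function of $t$, the maximum principle gives $\max_{E_\rho}|h|\le\|h\|$. We first record three estimates.

(i) If $h$ is analytic on $\theta\rho\le|s|\le\rho/\theta$, Cauchy's estimates give $|h_k|\rho^k\le\theta^{|k|}\max|h|$. Hence, if the frequencies of $v$ are at distance at least $K$ from a set $A$, then
$$
\|\Pi_A(hv)\|\le C\theta^K\max|h|\,\|v\|\le C\delta^3\max|h|\,\|v\|. \tag{7}
$$
This applies to the entries of $\gamma$, $\gamma'$, $\gamma''$, and $W^{-1}$, and to their products. All of these have real Laurent coefficients.

(ii) Since $\gamma$ is analytic near $E_{\rho/\theta}$, we have $\|\gamma^{(j)}\|/j!\le C^{j+1}$. Thus $p\mapsto\gamma(t+p)=\sum_j\gamma^{(j)}p^j/j!$ is analytic on a fixed ball about $0$. Its derivative is multiplication by $\gamma'(t+p)$, and its Taylor remainders have uniform constants.

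(iii) If all frequencies of $u$ exceed $K$, then $u(1/s)$ and the affine function in (4) have norm at most $C\rho^{-K}\|u\|\le C\delta^3\|u\|$. This applies to $u$ in (4) and to its derivative in $\mathbf r$, because $J=(m+K,\,2m-K]$.

Let $\|\mathbf r\|\le\delta^{5/2}$. Then $p_{\mathbf r}=\delta\sigma+\mathcal O(\delta^{3/2})$. For small $\delta$ this gives $\|p_{\mathbf r}\|\le2\delta$ and, by (ii),
$$
\gamma'(t+p_{\mathbf r})=\gamma'+\delta\sigma\gamma''+\mathcal O(\delta^{3/2}).
$$
Take a direction $\dot{\mathbf r}$ of norm one with frequencies in $I$, and let $(\dot a,\dot b)^\top=W^{-1}\dot{\mathbf r}$. By (7), applying $\Pi_J$ changes $\dot a$ and $\dot b$ by $\mathcal O(\delta^3)$. By (iii), the derivative of $p_{\mathbf r}$ in this direction is therefore
$$
\dot p=\dot a+\delta^{-1}\sigma^{-1}\dot b+\mathcal O(\delta^2).
$$
Multiplying the last two displays yields
$$
\gamma'(t+p_{\mathbf r})\,\dot p=\bigl(\dot a\gamma'+\dot b\gamma''\bigr)+\delta^{-1}\sigma^{-1}\dot b\,\gamma'+\mathcal O(\delta^{1/2}).
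$$
The first term equals $\dot{\mathbf r}$. The second is $\delta^{-1}$ times a fixed analytic matrix applied to $\sigma^{-1}\dot{\mathbf r}$, whose frequencies are at most $N-m=n-4K$. By (7), its projection onto $I$ is $\mathcal O(\delta^2)$. Hence $\|D\Phi-\mathrm{Id}\|=\mathcal O(\delta^{1/2})$ throughout the ball.

At $\mathbf r=0$ we have $p_0=\delta\sigma+\mathcal O(\delta^4)$, so
$$
\gamma(t+p_0)=\gamma+\delta\sigma\gamma'+\tfrac12\delta^2\sigma^2\gamma''+\mathcal O(\delta^3).
$$
The frequencies $0$, $m=n-2K$, and $2m=N+2K$ are all at distance at least $K$ from $I$. By (7), $\|\Phi(0)\|=\mathcal O(\delta^3)$. For small $\delta$ we thus have $\|D\Phi-\mathrm{Id}\|\le\frac12$ and $\|\Phi(0)\|\le\frac12\delta^{5/2}$, which proves the lemma. $\square$

*Proof of Theorem 1.* Run Algorithm 1. The difference of consecutive iterates is $-\Phi(\mathbf r)$, so by Lemma 1 each iteration at least halves $\|\Phi(\mathbf r)\|$. At termination, $\|\Phi(\mathbf r)\|\le\rho^{-n}$.

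Since $|p_{\mathbf r}|\le2\delta$ on $E_\rho$, Cauchy's estimate gives $\varphi'=1+\mathcal O(\delta)>0$ on $[0,1]$. Also $\varphi$ fixes $0$ and $1$, so it is an increasing bijection.

Write $\mathbf g=\gamma\circ\varphi=\mathbf g_0+2\sum_{k\ge1}\mathbf g_kT_k$. By estimate (ii) above, $\|\mathbf g-\gamma\|=\mathcal O(\delta)$. The error of truncating $\mathbf g$ at degree $n$ is bounded on $[0,1]$ by
$$
2\sum_{k>n}|\mathbf g_k|\le2\rho^{-n}\|\Phi(\mathbf r)\|+2\rho^{-N}\|\mathbf g\|\le C\rho^{6K}\rho^{-2n}.
$$
The endpoint correction is of the same order, which gives the first bound in (3).

Truncation does not increase the norm, and it changes $\gamma$ by $\mathcal O(\theta^n)$ in norm. Therefore $\|\mathbf P-\gamma\|\le C\delta+o(1)$ as $n\to\infty$, with $C$ independent of $\delta$. Taking $\delta$ small in terms of $\varepsilon$ gives the second bound. $\square$

*Proof of Lemma 2.* Let $\ell_k$ be the orthonormal Legendre polynomials of $[0,1]$. Derriennic (1981) proved that, for $k\le n$,
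$$
(n+1)\sum_{i=0}^n\langle B_{n,i},\ell_k\rangle B_{n,i}=\lambda_{n,k}\,\ell_k,\qquad
\lambda_{n,k}=\frac{(n+1)!\,n!}{(n+k+1)!\,(n-k)!}.
$$
By Stirling's formula, $\lambda_{n,k}$ equals $e^{-2n\psi(k/n)}$ up to a factor polynomial in $n$. Taking the inner product with $\ell_k$ gives $(n+1)\sum_i\langle B_{n,i},\ell_k\rangle^2=\lambda_{n,k}$. Hence the Bernstein coefficients of $\ell_k$ in degree $n$ are at most $\sqrt{(n+1)/\lambda_{n,k}}$ in absolute value. For later use, the Cauchy–Schwarz inequality also gives
$$
|\langle z,\ell_k\rangle|\le\sqrt{\lambda_{n,k}}\quad\text{if the Bernstein coefficients of $z$ in degree $n$ lie in }[0,1]. \tag{8}
$$

For $k\le an$, write $\ell_k$ in degree $\lceil k/a\rceil\le n$ and then raise the degree to $n$. Degree elevation forms convex combinations of the coefficients, so the resulting coefficients are at most $C(k+1)^Ce^{k\psi(a)/a}$ in absolute value.

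Now let $v$ be a polynomial of degree at most $an$. Subtracting its Chebyshev truncation of degree $k-1$ shows that $|\langle v,\ell_k\rangle|\le Cr^{-k}\max_{E_r}|v|$. Since $\psi(a)/a<\log r$, summing over $k$ shows that the Bernstein coefficients of $v$ in degree $n$ are at most $C_1\max_{E_r}|v|$ in absolute value, where $C_1$ depends only on $a$ and $r$.

Fix a real polynomial $q$ within $\varepsilon$ of $g$ on $E_r$. Its Bernstein coefficients in degree $n$ are $q(i/n)+\mathcal O(1/n)$, because those of $t^j$ are $\binom ij/\binom nj$. Applying the previous paragraph to $v=h-q$ shows that the coefficients of $h$ are at least
$$
\min_{[0,1]}g-(1+2C_1)\varepsilon-\mathcal O(1/n).
$$
This is positive for small $\varepsilon$ and large $n$. $\square$

*Proof of Theorem 2.* We begin with the general upper bounds. Fix $1<r<r'<\bar\rho$. Theorem 1 on $E_{r'}$ gives curves $\mathbf P=(x,z)$ of each large degree $d$ with
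$$
|F(x)-z|\le(1+\max F')\max_{[0,1]}|\mathbf P-\gamma\circ\varphi|\le C(r')^{-2d}.
$$
By (3) and Cauchy's estimate, we may require $\mathbf P'$ to be as close as we wish to $\gamma'$ on $E_r$. Both components of $\gamma'$ are positive on $[0,1]$, so $\mathbf P\in\mathcal S_d$. Letting $r'\uparrow\bar\rho$ proves the bound for $\mathcal S$.

For $\mathcal C$, fix $a<\alpha(\bar\rho)$, choose $r$ so that $\psi(a)<a\log r$, and take $d=\lfloor an\rfloor$. The components of $\mathbf P'$ have degree at most $a(n-1)$. Lemma 2 in degree $n-1$ then gives $\mathbf P\in\mathcal C_n$. Now let $r'\uparrow\bar\rho$ and $a\uparrow\alpha(\bar\rho)$.

The same two arguments apply with $x(t)=t$ and with $z$ the endpoint-corrected Chebyshev truncation of $F$ at degree $d$, whose error is $\mathcal O((r')^{-d})$ for $r'<\rho$. They give $R^{\rm eq}(F;\mathcal S)\le\rho^{-1}$ and $R^{\rm eq}(F;\mathcal C)\le\rho^{-\alpha(\rho)}$.

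For the reverse inequalities, recall that $\limsup_k|\langle F,\ell_k\rangle|^{1/k}=\rho^{-1}$ (Szegő 1975, Theorem 9.1.1). Every $z$ of degree at most $n$ satisfies $\max|F-z|\ge|\langle F,\ell_{n+1}\rangle|$. This settles $\mathcal S$, and also $\mathcal C$ when $\alpha(\rho)=1$.

Otherwise, fix $a\in(\alpha(\rho),1)$ and let $n=\lceil k/a\rceil$. By (8),
$$
e^{\rm eq}(F;\mathcal C_n)\ge|\langle F,\ell_k\rangle|-Ck^Ce^{-k\psi(a)/a}.
$$
Since $\psi(a)/a>\log\rho$, the right side is $\rho^{-k(1+o(1))}$ along a subsequence. Thus $R^{\rm eq}(F;\mathcal C)\ge\rho^{-a}$, and we let $a\downarrow\alpha(\rho)$. Finally, (5) is the general upper bound with $X(t)=t$. $\square$

*Proof of Theorem 3.* The upper bounds follow from the first part of the proof of Theorem 2. Since $\mathcal C_n\subseteq\mathcal S_n$, it suffices to prove the lower bounds for $\mathcal S_n$. We use a counting argument of the kind found in Warren (1968).

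Let $d=2$ for the joint error and $d=1$ for the quantile error. Fix $\eta\in(0,1)$ and a large integer $A$, and set
$$
N=\lceil(d+2\eta)n\rceil,\qquad h=\rho^{-N},\qquad M=n^A,\qquad\varepsilon=h/M.
$$
We show that the error is at most $\varepsilon$ with probability at most $2^{-n}$, for all large $n$. The Borel–Cantelli lemma, applied along a sequence $\eta\downarrow0$, then proves the theorem. Below, exponents written $\mathcal O(1)$ do not depend on $A$.

Condition on $(\xi_k)_{k\ge N}$. The vector $y=(\xi_k\rho^{-k})_{k<N}$ is uniform on a box, which we partition into boxes with all sides in $[h,2h]$. Fix one such box $B$ and write $F_y$ for the cdf. Let $Y$ be the set of $y\in B$ for which the error is at most $\varepsilon$.

Let $v_1,\dots,v_N$ be the zeros of $T_N$. Discrete orthogonality of the Chebyshev polynomials and the bound $v_j(1-v_j)\ge c/N^2$ give the first of the following inequalities, and the second is immediate from (6):
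$$
|y-y'|_\infty\le n^{\mathcal O(1)}\max_j|F_y(v_j)-F_{y'}(v_j)|,\qquad
\|F_y-F_{y'}\|_{C^1[0,1]}\le n^{\mathcal O(1)}|y-y'|_\infty. \tag{9}
$$

We claim that $Y$ is covered by $(n^{\mathcal O(1)}M)^D$ sets of diameter $n^{\mathcal O(1)}\varepsilon$, with $D\le N-\eta n+1$. Given the claim,
$$
\frac{\operatorname{vol}Y}{\operatorname{vol}B}\le\bigl(n^{\mathcal O(1)}M\bigr)^D\bigl(n^{\mathcal O(1)}/M\bigr)^N\le n^{\mathcal O(n)}M^{1-\eta n},
$$
which is at most $2^{-n}$ when $A$ and $n$ are large. It remains to prove the claim in each case.

*Joint error.* For each $y\in Y$, choose a Bézier cdf $G_y$ within $2\varepsilon$ of $F_y$. By (9), the value $G_y(v_j)$ lies in an interval of length $n^{\mathcal O(1)}h$ that depends only on $B$ and $j$. Cover this interval by a grid of $n^{\mathcal O(1)}M$ levels $\tau$ with spacing $\varepsilon$.

Consider the following polynomials in the $2n-2$ interior control coordinates, for all $j$ and all corresponding levels $\tau$:
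$$
x'(0),\qquad x'(1),\qquad\operatorname{Res}_t(x',x''),\qquad\operatorname{Res}_t(x-v_j,\,z-\tau).
$$
None vanishes identically. For the last kind, note that the roots of $x-v_j$ differ from $0$ and $1$, so a generic $z$ avoids the value $\tau$ at all of them. The product $H$ of these polynomials has degree $\Delta\le n^{\mathcal O(1)}M$. By a small perturbation, we may choose each $G_y$ so that $x'>0$ on $[0,1]$ and $H\ne0$.

Milnor (1964) proved that a real algebraic set in $\mathbb R^l$, defined by polynomials of degree at most $k$, has at most $k(2k-1)^{l-1}$ connected components. Applied to $\{uH=1\}$, with one extra variable $u$, this shows that $\{H\ne0\}$ has at most $(2\Delta+2)^{2n-1}$ components.

On a component containing some $G_y$, the inequality $x'>0$ on $[0,1]$ persists. Indeed, its first failure along a path would produce a zero of $x'$ at an endpoint or a double zero. Hence $z(x^{-1}(v_j))$ is continuous on the component and never equals a grid level.

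If $G_y$ and $G_{y'}$ lie in the same component, it follows that $|F_y(v_j)-F_{y'}(v_j)|\le5\varepsilon$ for all $j$. By (9), the claim holds with $D=2n-1$.

*Quantile error.* Fix $\bar y\in Y$, with cdf $\bar F$ and an approximant $(\bar x,\bar z)$ of error at most $2\varepsilon$. Let $(x,z)$ be such an approximant for another $y\in Y$. The densities are bounded below, so the quantiles of $F_y$ and $\bar F$ differ by at most $n^{\mathcal O(1)}h$. The same then holds for $x$ and $\bar x$. By Taylor's formula and (9),
$$
(F_y-\bar F)\circ\bar x=(z-\bar z)-(\bar F'\circ\bar x)\,(x-\bar x)+\mathcal O\bigl(\varepsilon+n^{\mathcal O(1)}h^2\bigr),
$$
and the remainder is $\mathcal O(\varepsilon)$ for large $n$.

Each derivative of $\bar F$ and of $\bar F^{-1}$ is bounded on $[0,1]$, uniformly in the $\xi_k$. The polynomial $\bar x$ is the Bernstein polynomial of $\bar F^{-1}$, and the Bernstein operator does not increase the supremum norm of any derivative. Each derivative of $\bar F'\circ\bar x$ is therefore bounded independently of $n$. By Jackson's theorem, for large $n$ this function is within $n^{-A}$ of a polynomial of degree at most $\eta n$.

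Consequently, $(F_y-\bar F)\circ\bar x$ is within $n^{\mathcal O(1)}\varepsilon$ of a polynomial of degree at most $(1+\eta)n$. Evaluate at the points $\bar x^{-1}(v_j)$. The vector $\bigl((F_y-\bar F)(v_j)\bigr)_j$ has supremum norm at most $n^{\mathcal O(1)}h$ and lies within $n^{\mathcal O(1)}\varepsilon$ of a fixed subspace of dimension $D\le(1+\eta)n+1$. In that subspace, a ball of radius $R\ge\varepsilon$ is covered by $(3R/\varepsilon)^D$ balls of radius $\varepsilon$. The claim follows from (9). $\square$

The proof of Theorem 4 uses the following local approximation result.

**Lemma 3.** *There are absolute constants $C_0$ and $w_0$ with the following property. Let $I=[a,b]\subseteq[\frac13,\frac23]$, $0<w\le w_0$, and $1\le L\le\Lambda$. Let $h=e^g$, where $g$ is analytic with $|g|\le\Lambda$ within distance $3w$ of $I$ and is real on the real axis. Suppose that $|h|\le e^{-L}$ within distance $2w$ of $a$ and of $b$.*

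*If $n\ge C_0\Lambda/w$, there is a polynomial $p$ of degree less than $n$, nonnegative on $[0,1]$, with*
$$
\|p-h\mathbf 1_I\|_{L^1[0,1]}\le C_0\,e^{-L}/w^2.
$$
*If $n\ge C_0\Lambda/w^2$, then $p$ can be chosen with nonnegative Bernstein coefficients in degree $n-1$.*

*Proof.* If $b-a\le2w$, take $p=0$. Otherwise, let $\Gamma$ consist of the two horizontal sides of the positively oriented rectangle $I\times[-w,w]$, and set
$$
q(t)=\frac1{2\pi i}\int_\Gamma\frac{h(\zeta)}{\zeta-t}\Bigl(1-\frac{T_n(t)}{T_n(\zeta)}\Bigr)\,d\zeta.
$$
This is a real polynomial of degree less than $n$. By Cauchy's formula, for $t\in[0,1]\setminus\{a,b\}$, the difference $h\mathbf 1_I-q$ consists of the term containing $T_n(t)/T_n(\zeta)$ and the Cauchy integrals of $h$ over the two vertical sides.

By (2), $|T_n|\ge e^{nw}/4$ on $\Gamma$, so the first contribution is $\mathcal O(e^{\Lambda-nw}/w)$. Each vertical side can be replaced by the semicircle with the same ends that bulges away from $t$. On it $|\zeta-t|\ge w$, so the contribution is $\mathcal O(e^{-L})$. Adding a constant of size $\mathcal O(e^{-L}/w)$ to $q$ proves the first assertion.

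For the second, assume $n\ge C_0\Lambda/w^2$. Let $\tau_k=k/n$, and let $[\tau_{k_1},\tau_{k_2}]$ be the largest grid interval contained in $I$. For $t\in(0,1)$ and $k_1\le k\le k_2$, put
$$
R_k(\zeta)=\Bigl(\frac t\zeta\Bigr)^k\Bigl(\frac{1-t}{1-\zeta}\Bigr)^{n-k},\qquad
G_k(\zeta)=g(\zeta)-(k+1)\log\zeta-(n-k)\log(1-\zeta).
$$
Direct calculation gives
$$
h(\zeta)\,\frac{R_k(\zeta)-R_{k+1}(\zeta)}{\zeta-t}=t^k(1-t)^{n-1-k}\,e^{G_k(\zeta)}. \tag{10}
$$
The product $t^k(1-t)^{n-k}$ is largest at $t=\tau_k$. Bounding the Bernoulli relative entropy by the $\chi^2$ divergence, we obtain
$$
|R_k(v+iy)|\le\exp\bigl(6n(v-\tau_k)^2-ny^2/4\bigr)\qquad\text{for }v\in[\tfrac14,\tfrac34],\ |y|\le1. \tag{11}
$$

*Positive coefficients.* Cauchy's estimates give $|G_k'(\tau_k)|\le C\Lambda/w$, and $G_k''\ge n-C\Lambda/w^2\ge n/2$ on $[\tau_k-w,\tau_k+w]$. For large $C_0$, there is therefore a real critical point $v_k$ of $G_k$ with $|v_k-\tau_k|\le w/20$.

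Let $D=G_k''(v_k)$. Since $|G_k'''|\le C(n+\Lambda/w^3)$ on the segment $v_k+i[-w,w]$, we have
$$
\bigl|G_k(v_k+iy)-G_k(v_k)+Dy^2/2\bigr|\le\vartheta Dy^2\qquad\text{for }|y|\le w,
$$
where $\vartheta=C(w_0+1/C_0)$. Take $w_0$ small and $C_0$ large. Then $\vartheta$ is small and $Dw^2\ge1$, so the real number
$$
b_k=\frac1{2\pi}\int_{-w}^we^{G_k(v_k+iy)}\,dy\ \ge\ \frac{e^{G_k(v_k)}}{2\pi}\int_{-w}^w\Bigl(e^{-Dy^2/2}-\vartheta Dy^2e^{-Dy^2/4}\Bigr)\,dy
$$
is positive. Define $p(t)=\sum_{k_1\le k<k_2}b_k\,t^k(1-t)^{n-1-k}$.

*Approximation error.* Let $V_k$ be the upward segment $\tau_k+i[-w,w]$, and for $t$ off the grid let
$$
A_k(t)=\frac1{2\pi i}\int_{V_k}\frac{h(\zeta)R_k(\zeta)}{\zeta-t}\,d\zeta.
$$
Move the contour defining $b_k$ to $V_k$, apply (10), and then move the term containing $R_{k+1}$ to $V_{k+1}$. Since $R_{k+1}(t)=1$, the residue theorem gives
$$
b_k\,t^k(1-t)^{n-1-k}=A_k(t)-A_{k+1}(t)+h(t)\mathbf 1_{(\tau_k,\tau_{k+1})}(t)+\mathcal O\bigl(e^{\Lambda-nw^2/8}\bigr).
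$$
The remainder comes from the horizontal segments at height $\pm w$. Their real parts are within $w/10$ of both $\tau_k$ and $\tau_{k+1}$, so (11) gives the stated bound.

Now sum over $k$. The remainders total $\mathcal O(ne^{\Lambda-nw^2/8})=\mathcal O(e^{-L}/w^2)$, and the terms $A_k$ telescope. For $k=k_1$ and $k=k_2$, we have $|R_k|\le1$ and $|h|\le e^{-L}$ on $V_k$. Since $1/|\zeta|$ is locally integrable in the plane, these two terms have $L^1$ norm $\mathcal O(e^{-L})$. Finally, $h\le e^{-L}$ on $I\setminus[\tau_{k_1},\tau_{k_2}]$. $\square$

*Proof of Theorem 4.* The restriction of a regular function to a subinterval is regular. We may therefore partition $[0,1]$ into finitely many cells so that the density is a finite sum of terms, each regular on one cell and zero elsewhere. At a small distance $v$ from an end of its cell, each term is at most $v^{c-1}$. Hence $F$ is Hölder continuous.

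On a cell $(a,b)$, let
$$
X(\tau)=a+\frac{b-a}{1+e^{-\sinh\tau}},\qquad\tau\in\mathbb R.
$$
Let $f$ be either one of the terms on this cell or the constant $1$, which is also regular, and put $h=f(X)X'$.

As $\operatorname{Re}\tau\to+\infty$ in a thin horizontal strip, both $u=-\log(b-X)$ and $u'$ are asymptotic to $e^\tau/2$. In the notation of Definition 1, $h=e^{g(u)}u'$. Thus $|\log h|\le Ce^{q\operatorname{Re}\tau}$ there, and $\log h\le-ce^{q\tau}$ for large real $\tau$. By Cauchy's estimate, $\log|h|\le-ce^{q\operatorname{Re}\tau}$ for large $\operatorname{Re}\tau$ in a thinner strip. The same reasoning applies at $-\infty$. On the remaining compact interval $h$ is positive and analytic, so $\log h$ is analytic on a whole strip about $\mathbb R$.

Let $q_\pm\ge1$ be the exponents at the two ends. For a large constant $C_2$ and large $L$, consider the interval with ends $\pm q_\pm^{-1}\log(C_2L)$. It lies in $[-2\log L,2\log L]$ and has three properties:

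- $|\log h|\le CL$ within a fixed distance of the interval;
- $|h|\le e^{-2L}$ within a fixed distance of its ends;
- the integral of $h$ outside the interval is at most $e^{-L}$.

Divide $[\frac13,\frac23]$ into equal consecutive subintervals, one for each cell. Identify each with $[-2\log L,2\log L]$ by an increasing affine map $t\mapsto\tau$. Each function $h\,d\tau/dt$, restricted to its own interval, then satisfies the hypotheses of Lemma 3 with $\Lambda=CL$ and $w=c/\log L$.

Let $\tilde x(t)$ be the integral from $0$ to $t$ of the sum of these restricted functions for $f=1$, one per cell. Define $\tilde z(t)$ in the same way from the terms of the density. Every point $(\tilde x(t),\tilde z(t))$ is within $\mathcal O(e^{-L})$ of the graph of $F$, and both $\tilde x(1)$ and $\tilde z(1)$ equal $1+\mathcal O(e^{-L})$.

Replace each summand by the polynomial of Lemma 3, and add $e^{-L}$ to both sums. Integrate, and divide by the values at $t=1$. The resulting curve $(x,z)$ is uniformly within $\mathcal O(e^{-L}\log^2L)$ of $(\tilde x,\tilde z)$. It belongs to $\mathcal S_n$ if $n\ge CL\log L$, and it can be taken in $\mathcal C_n$ if $n\ge CL\log^2L$. By Hölder continuity, its error (1) is at most $e^{-cL}$. Taking $L$ to be a small multiple of $n/\log n$, or of $n/\log^2n$, completes the proof. $\square$

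*Proof of Theorem 5.* Put $t=\sin^2\omega$, and regard $x$ and $z$ as entire functions of $\omega$. On the strip $|\operatorname{Im}\omega|\le y$,
$$
|x|,|z|\le e^{2ny}\ \text{ for curves in }\mathcal S_n,\qquad |x|,|z|\le e^{2ny^2}\ \text{ for curves in }\mathcal C_n. \tag{12}
$$
The first bound holds because $x$ and $z$ are trigonometric polynomials of degree at most $2n$ bounded by $1$ on $\mathbb R$. The second holds because $\sum_i|B_{n,i}(t)|=\cosh^n(2\operatorname{Im}\omega)$.

We use the following case of the two-constants theorem, in which $\kappa\in(0,1)$ is an absolute constant. Let $R\in\{4w,8w\}$, and let $G$ be analytic with $|G|\le M$ on a disc of radius $R$ with real center. If $|G|\le\mu M$, with $\mu\le1$, on a real segment of length $w$ containing the center, then $|G|\le\mu^\kappa M$ on the concentric disc of radius $3R/4$.

Suppose that a curve in $\mathcal S_n$ has error at most $e^{-L}$, with $L$ large. Suppose also that $|x|,|z|\le e^{\kappa L/4}$ for $|\operatorname{Im}\omega|\le8w$, where $w\le\frac12$. We claim that
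$$
1/w\ge c_1\log L \tag{13}
$$
for an absolute constant $c_1>0$.

Let $\omega_0\in(0,\pi/2)$ satisfy $x(\omega_0)=\frac12$, and set
$$
I_-=[0,\omega_0],\quad G_-=z-x,\qquad I_+=[\omega_0,\pi/2],\quad G_+=x(3-2z)-1.
$$
Then $|G_\pm|\le2e^{-L}$ on $I_\pm$, and $|G_\pm|\le6e^{\kappa L/2}$ on the strip. If $I_\pm$ has length at least $w$, the two-constants theorem gives
$$
|G_\pm|\le6e^{-\kappa L/2}\quad\text{within distance }6w\text{ of }I_\pm. \tag{14}
$$
One of the two intervals has length at least $\pi/4>w$. If the other were shorter than $w$, then (14) would make $G_-$ or $G_+$ small on all of $[0,\pi/2]$. But $G_+(0)=-1$, and $G_-\ge\frac1{12}-e^{-L}$ where $x=\frac34$. So both intervals have length at least $w$, and (14) holds for both signs.

At a zero of $x$ we would have $G_+=-1$. By (14), $x$ therefore has no zero within distance $6w$ of $I_+$, and $H=\log(2x)$ is analytic there. Moreover, $\operatorname{Re}H\le L$ in that region and $|H|\le1$ on $I_+$. The Borel–Carathéodory inequality gives $|H|\le CL$ within distance $4w$ of $I_+$.

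On $[\omega_0,\omega_0+w]$, the identity
$$
(2x-1)(1-x)=G_++2xG_-,
$$
together with (14), continuity, and $x(\omega_0)=\frac12$, gives $|H|\le Ce^{-\kappa L/2}$.

Apply the two-constants theorem to $H$ successively on discs of radius $4w$ centered at $\omega_0+w,\ \omega_0+2w,\dots$. After $j\le\pi/(2w)$ steps we reach $\pi/2$ and obtain
$$
\log2=H(\pi/2)\le CL\exp\bigl(-\kappa^{j+1}L/2\bigr).
$$
Hence $j\ge c\log L$, which proves (13).

Now take $w=2/(c_1\log n)$. Take $L=64nw/\kappa$ for $\mathcal S_n$ and $L=512nw^2/\kappa$ for $\mathcal C_n$. By (12), the assumed bound on the strip holds. Since $\log L\sim\log n$, inequality (13) fails for large $n$. The error must therefore exceed $e^{-L}$, which gives the two bounds for joint optimization.

Finally, the density of $F_*$ lies in $[\frac12,2]$. Under either rule for freezing the coordinates, $\frac12\le x'\le2$ on $[0,1]$, so the point $t_0$ with $x(t_0)=\frac12$ lies in $[\frac14,\frac34]$. The derivative of $F_*(x(t))-z(t)$ jumps at $t_0$ by $x'(t_0)\ge\frac12$. By Bernstein's inequality, its second derivative is $\mathcal O(n^2)$ on $[\frac18,\frac78]\setminus\{t_0\}$. Its centered second difference at $t_0$, with step a small multiple of $n^{-2}$, is therefore at least $cn^{-2}$. This difference is at most four times the error (1), which proves the last two bounds. $\square$
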